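# Which Treatment Distributions Admit a Fourier Measure of Partial Smoothing?

Claude

*Autonomous unpublished manuscript*

## Abstract

Shen et al. (2025) measure the ill-posedness of nonparametric instrumental variable regression with observed covariates (NPIV-O) by two inequalities. These bound the conditional expectation operator from below on low treatment frequencies and from above on high ones. We ask which treatment distributions allow the inequalities to hold for *some* instrument. Bounded, nonnegative and exponentially tailed treatments are all excluded, including the unit cube for which the inequalities were proposed. For densities that vary by a bounded factor over unit distances, we give a necessary and sufficient condition in every dimension and construct the instrument. For uniformly relevant instruments, the condition is that the square root of the density be comparable to a band-limited function, together with a smoothness requirement. For scalar or radial treatments, comparability is equivalent to an explicit logarithmic integral bound. Finally, we determine the minimax $L^2$ rate for a known first stage that satisfies the inequalities under polynomial tails. The rate has an elbow, beyond which it depends on the tail alone.

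## 1 Introduction

An instrument $Z$ makes it possible to learn the effect of a confounded treatment $X$ on an outcome $Y$, and covariates $O$ let that effect vary between individuals. The NPIV-O model is

$$Y=f_*(X,O)+\epsilon,\qquad \mathbb E[\epsilon\mid Z,O]=0. \tag{1}$$

Estimating $f_*$ requires inverting $Tf=\mathbb E[f(X,O)\mid Z,O]$. Since $T$ fixes every function of $O$, singular value decay cannot describe it. Shen et al. (2025) instead require $T$ to shrink functions with $X$-frequencies below $R$ by at most a power of $R$, and those with $X$-frequencies above $R$ by at least a power of $R$. This *Fourier measure of partial smoothing* suits translation-invariant kernels and underlies their learning rates. Their one example lives on the circle and verifies the inequalities for a restricted family of functions.

The inequalities read as conditions on the instrument. However, frequency is defined on the whole space, while the norms see only the region where $X$ has mass. We therefore ask:

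> *For which laws of the treatment does there exist an instrument with a Fourier measure of partial smoothing?*

Our contributions are as follows.

1. *An obstruction.* Any contraction of high frequencies forces full support and rules out exponential moments (Theorem 4.1). The hypotheses of the upper bound of Shen et al., as stated, hold for no distribution.
2. *A characterization for arbitrary instruments.* An instrument exists exactly when the density is smooth in a weighted sense and low frequencies make a uniformly positive angle with high ones (Theorem 4.2).
3. *An explicit criterion.* For uniformly relevant instruments, the square root of the density must be comparable to a band-limited function (Theorem 4.3). This gives a sharp tail threshold. It also classifies all additive first stages with Laplace or Matérn noise, with no regularity assumed of the instrument.
4. *Minimax rates where the inequalities hold.* We prove matching upper and lower bounds under polynomial tails (Theorem 5.1).

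### 1.1 Organization of the paper

Section 2 gives definitions and Section 3 reviews earlier work. Section 4 contains the characterizations and Section 5 the rates. Proofs are in the appendices.

## 2 Setup

Let $X\in\mathbb R^d$ and $O\in\mathcal O=[0,1]^{d_o}$. An *instrument for* $P_{XO}$ is any random element $Z$ of a standard Borel space coupled with $(X,O)$. Exogeneity concerns $\epsilon$ and does not restrict this coupling. Write $\mu_o$ for the law of $X$ given $O=o$, and $p_o$ for the density of its absolutely continuous part. Put $T_og=\mathbb E[g(X)\mid Z,O=o]$.

*Notations:* The *spectrum* of a function is the support of its Fourier transform. We write $B_R$ for the closed centred ball of radius $R$, and $\langle x\rangle=(1+|x|^2)^{1/2}$. The norm $\|\cdot\|_o$ is that of $L^2(\mu_o)$, and $\|\cdot\|_2$ is the Lebesgue norm. The spaces $\mathcal L_R$ and $\mathcal H_R$ consist of the Schwartz functions on $\mathbb R^d$ with spectrum inside $B_R$ and disjoint from $B_R$, respectively. Constants, including those in $\lesssim$ and $\asymp$, never depend on $o$, $R$ or $n$.

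### 2.1 Fourier degree

For $R\ge1$, let $\mathrm{LF}_R$ consist of the functions $f\in L^\infty(P_{XO})$ whose slices $f(\cdot,o)$ lie in $L^2(\mathbb R^d)$ and have spectrum in $\{|\xi|\le R\}$. Define $\mathrm{HF}_R$ likewise with $\{|\xi|\ge R\}$. Set

$$\sigma(R)=\inf_{f\in \mathrm{LF}_R}\frac{\|Tf\|_{L^2(P_{ZO})}}{\|f\|_{L^2(P_{XO})}},\qquad \kappa(R)=\sup_{f\in \mathrm{HF}_R}\frac{\|Tf\|_{L^2(P_{ZO})}}{\|f\|_{L^2(P_{XO})}} .$$

With $R=1/\gamma$, Assumptions 4.2 and 4.3 of Shen et al. state that $\sigma(R)\gtrsim R^{-d\eta_0}$ and $\kappa(R)\lesssim R^{-d\eta_1}$.

**Definition 1.** An instrument has *Fourier degree* $a>0$ if $\sigma(R)\gtrsim R^{-a}$ and $\kappa(R)\lesssim R^{-a}$ for $R\ge1$.

### 2.2 Moderate densities and uniform relevance

**Assumption 2.1 (Moderate density).** The laws $\mu_o$ have jointly measurable densities $p_o$, and $p_o(x)\le Lp_o(x')$ whenever $|x-x'|\le1$.

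A bounded score $\nabla\log p_o$ suffices. The assumption implies that $p_o$ is positive and uniformly bounded.

**Definition 2.** An instrument is *uniformly relevant* if $\|T_o\mathbf 1_J\|^2\gtrsim\mu_o(J)$ for almost every $o$ and every cube $J=k+[0,1)^d$, $k\in\mathbb Z^d$.

Equivalently, $P(X'\in J\mid X\in J,O)\gtrsim1$, where $X'$ is a conditionally independent copy of $X$ given $(Z,O)$.

## 3 Related work

NPIV rates are usually derived from a sieve measure of ill-posedness (Blundell et al., 2007; Chen and Christensen, 2018) or a link condition (Chen and Reiss, 2011; Baquet and Van Bever, 2026). These works take the condition as given. Andrews (2017) constructs distributions satisfying the qualitative condition of completeness. We know of no earlier characterization of the marginals compatible with the Fourier conditions.

### 3.1 Prediction theory

Whether $\mathcal H_R$ is dense in a weighted $L^2$ space is the interpolation problem for stationary processes. Theorem 4.1(i) applies the classical argument for that problem (Dym and McKean, 1976; Koosis, 1988), and only the application is new. Helson and Sarason (1967) and Ibragimov and Rozanov (1978) study angles between past and future. Our angle is between a ball and the exterior of a proportionally larger ball, and our task is to produce a conditional expectation from it.

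### 3.2 Band-limited multipliers

The Beurling–Malliavin theorem and its extensions (Mashreghi et al., 2006; Cohen, 2025; Wei, 2026) give a nonzero band-limited function *below* a weight. We need comparability at every point. We use the subharmonic extension described by Cohen (2025, §2.1) under a two-sided bound on the half-Laplacian, and the standard discretization of its Riesz measure (see Lyubarskii and Seip, 2002). For moderate weights, a one-sided bound turns out to be both necessary and sufficient.

## 4 Theory

### 4.1 Bounded and light-tailed treatments

**Theorem 4.1 (Obstruction).** Let $P_{XZO}$ be arbitrary.

(i) Suppose $\kappa(R)<1$ for some $R$. Then for almost every $o$ and every $\theta\ne0$,

$$\int_{\mathbb R}\frac{\log p_o(x+t\theta)}{1+t^2}\,dt>-\infty\quad\text{for almost every }x .$$

Moreover, $p_o>0$ almost everywhere on $\mathbb R^d$, and $\mathbb E[e^{\theta\cdot X}\mid O=o]=\infty$.

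(ii) Suppose that, with positive probability, $T_o$ is compact and $\mu_o$ has infinite support. Then $\sigma(R)=0$ for every $R$.

**Remark 4.1 (The unit cube).** Shen et al. take $X\in[0,1]^d$ and assume $p(x\mid z,o)\le\rho$. The squared Hilbert–Schmidt norm of $T_o$ is then

$$\int_{[0,1]^d}\frac{\mathbb E[p(x\mid Z,o)^2\mid O=o]}{p_o(x)}\,dx\le\rho .$$

Hence $\sigma\equiv0$ and $\kappa\equiv1$. Their Assumption 4.2 fails for every $\eta_0$, and their Assumption 4.3 holds only with $\eta_1=0$. A reformulation on the torus, using only periodic test functions, escapes this obstruction.

### 4.2 Arbitrary instruments

**Theorem 4.2 (Characterization).** Suppose Assumption 2.1 holds, and let $a>0$. An instrument of Fourier degree $a$ exists if and only if there are constants $A\ge1$ and $c,C>0$ such that, for almost every $o$ and all $R\ge1$,

$$\Big|\int g\,d\mu_o\Big|\le CR^{-a}\|g\|_o\qquad(g\in\mathcal H_R), \tag{C1}$$

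$$\|f-g\|_o\ge c\|f\|_o\qquad(f\in\mathcal L_R,\ g\in\mathcal H_{AR}). \tag{C2}$$

Necessity holds without Assumption 2.1.

By duality, (C1) says that $\int(p_o-q)^2/p_o\lesssim R^{-2a}$ for some $q$ with spectrum in $B_R$. It is thus a smoothness condition. The angle condition (C2) does not involve $a$.

*Proof sketch.* Modulating a low-frequency function makes both Fourier inequalities apply to it, which yields (C2). Conversely, we show that (C2) implies a weighted Bernstein inequality. At each scale we then find a set that carries a fixed share of every low-frequency function, and on which local averages of high-frequency functions are small. The instrument reports a noisy location in such a set at a random scale, or reports nothing.

### 4.3 An explicit criterion

Consider the following condition, with $\tau$ independent of $o$:

$$\sqrt{p_o}\asymp h_o\ \text{ on }\mathbb R^d\text{ for some }h_o\text{ with spectrum in }B_\tau,\ \text{ for almost every }o. \tag{B}$$

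**Theorem 4.3 (Uniformly relevant instruments).** Suppose Assumption 2.1 holds.

(i) If some uniformly relevant instrument has $\kappa(R)\to0$, then (B) holds.

(ii) A uniformly relevant instrument of Fourier degree $a$ exists if and only if (B) and (C1) hold. Given (B), condition (C1) holds whenever $|\partial^\alpha p_o|\lesssim p_o$ for $|\alpha|\le\lceil a\rceil$.

(iii) For $d=1$, condition (B) is equivalent to

$$\operatorname*{ess\,sup}_o\ \sup_x\int_{\mathbb R}\frac{\log p_o(x)-\log p_o(x+t)}{1+t^2}\,dt<\infty. \tag{K}$$

For radial densities in any dimension, (B) is equivalent to (K) on a line through the origin.

**Corollary 4.1 (Tail threshold).** Let $p_o(x)\propto e^{-\omega(\langle x\rangle)}$ for all $o$. Here $\omega:[0,\infty)\to[0,\infty)$ is concave and nondecreasing, with each derivative bounded on $[1,\infty)$. If $\int_1^\infty\omega(r)r^{-2}dr=\infty$, every instrument has $\kappa\equiv1$. Otherwise every Fourier degree $a>0$ is attained.

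The threshold thus lies between tails $e^{-|x|/\log|x|}$ and $e^{-|x|/\log^2|x|}$. Heavy tails alone are not enough, even for a smooth density with bounded score.

**Proposition 4.1.** Let $p_o(x)\propto\langle x\rangle^{-4}+\sum_{k\ge1}4^{-k}\operatorname{sech}(x-2^k)$ on $\mathbb R$. Every instrument satisfies $\kappa(R)\ge\sigma(1)$ for all $R$. In particular, none has a Fourier degree.

For additive first stages we can dispense with both Assumption 2.1 and uniform relevance as hypotheses.

**Corollary 4.2 (Additive first stages).** Let $X=\pi(Z,O)+V$. Suppose $V$ is independent of $(Z,O)$ and has characteristic function $(1+|\xi|^2)^{-k}$ for an integer $k>d/2$. Let $\nu_o$ be the law of $\pi(Z,O)$ given $O=o$. The instrument has a Fourier degree if and only if (B) holds and $\nu_o\asymp\mu_o$ as measures for almost every $o$. The degree is then $2k$.

With Laplace noise on $\mathbb R$, a Student-distributed index $\pi$ gives degree $2$. A uniform or Gaussian index gives no degree.

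## 5 On the cost of heavy tails

Since the Fourier conditions force heavy tails, we now ask what those tails cost. Let $d_o\ge1$. Let $\mathfrak S$ consist of the continuous integrable functions in the unit ball of the anisotropic Besov space $B^{s_x,s_o}_{2,\infty}(\mathbb R^{d+d_o})$ with $\|f\|_\infty\le1$. We observe $n$ independent copies of $(Z,O,Y)$ from (1), with $f_*\in\mathfrak S$ and $\operatorname{Var}(Y\mid Z,O)\le1$. The law $P_{XZO}$ is fixed and known, which corresponds to an unlimited Stage I sample. Write $\mathcal R_n$ for the minimax root mean squared $L^2(P_{XO})$ error, and put

$$D=\frac{d+2a}{s_x}+\frac{d_o}{s_o}.$$

**Theorem 5.1 (Minimax rate).** Suppose the instrument has Fourier degree $a$, and $p_{XO}(x,o)\asymp\langle x\rangle^{-\beta}$ with $\beta>d$. If $D\ne2d/\beta$, then

$$\mathcal R_n\asymp n^{-1/(2+\max\{D,\;2d/\beta\})}.$$

If $D=2d/\beta$, the same bounds hold with an extra factor $\log n$ in the upper bound. The upper bounds need only $p_{XO}\lesssim\langle x\rangle^{-\beta}$.

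Corollary 4.1 shows that such distributions exist for every $a>0$ and $\beta>d$.

**Remark 5.1 (Comparison with earlier rates).** For $d\eta_0=d\eta_1=a$, the lower and upper bounds of Shen et al. have exponents $1/(2+D)$ and $1/(2+D+ad_o/(s_xs_o))$. In our setting the first is exact when $D>2d/\beta$. When $D<2d/\beta$, the exponent depends on neither smoothness nor instrument strength. For a Cauchy treatment, no amount of smoothness improves on $n^{-1/3}$.

Similar elbows occur for weighted embeddings (Haroske and Triebel, 2005) and in density estimation (Goldenshluger and Lepski, 2014). Our estimator is a multiscale Galerkin method in the spirit of Cohen, Hoffmann and Reiss (2004).

## 6 Conclusion

The Fourier measure of partial smoothing restricts the treatment distribution as well as the instrument. We have characterized that restriction for moderate densities and computed the resulting minimax rate under polynomial tails. We have not obtained an explicit form of (B) for general multivariate densities, and our rate assumes a known first stage.

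## Appendix A. Preliminaries and proof of Theorem 4.1

**Reduction to one covariate value.** Apply the definitions of $\sigma$ and $\kappa$ to $g(x)\mathbf 1_E(o)$, with $E$ measurable and $g$ in a countable uniformly dense subset of $\mathcal L_R$ or $\mathcal H_R$. For almost every $o$,

$$\|T_of\|\ge\sigma(R)\|f\|_o\quad(f\in\mathcal L_R),\qquad \|T_og\|\le\kappa(R)\|g\|_o\quad(g\in\mathcal H_R).$$

One null set serves for all integers $R$, which suffices by monotonicity.

Conversely, $\mathcal L_R$ and $\mathcal H_R$ are dense in the corresponding spectral subspaces of $L^2(\mathbb R^d)$. Under Assumption 2.1 the densities are bounded, so uniform bounds of this form integrate to bounds on $\sigma$ and $\kappa$. In Appendices A–D we therefore fix $o$ and drop it from the notation. The inequalities extend to complex functions by taking real and imaginary parts.

**Duality.** Suppose $v\in L^2(\mu)$ is orthogonal to $\mathcal H_R$. The finite measure $v\mu$ then has spectrum in $B_R$. So $v\mu=q\,dx$ for an integrable real-analytic $q$ with bounded derivatives, and

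$$q=vp\ \text{ a.e.},\qquad\int q^2/p=\|v\|^2. \tag{2}$$

**A classical fact** (Koosis, 1988, Chapter III). Let $P_y(t)=y/(\pi(y^2+t^2))$. A bounded function $q\not\equiv0$ on $\mathbb R$ with spectrum in $[-\tau,\tau]$ extends to an entire function that is bounded on horizontal strips. It satisfies

$$\int\frac{|\log|q(t)||}{1+t^2}dt<\infty,\qquad\log|q(x\pm i)|\le\tau+(P_1*\log|q|)(x). \tag{3}$$

**Two fixed functions.** Let $\psi$ be a smooth even probability density supported in $B_1$, and put $\psi_r=r^{-d}\psi(\cdot/r)$. Let $\chi\in\mathcal L_1$ be strictly positive with $\chi(0)=1$. To obtain $\chi$, convolve the square of a nonzero real element of $\mathcal L_{1/2}$ with a Gaussian and normalize.

**Proof of (i).** Since $T1=1$ and $\kappa(R)<1$, the space $\mathcal H_R$ is not dense in $L^2(\mu)$. So (2) holds with some $q\not\equiv0$. This $q$ is nonzero almost everywhere, hence so is $p$.

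On almost every line parallel to $\theta$, the restriction of $q$ is nonzero, bounded and band-limited, and $q^2/p$ is integrable. The integral condition follows from (3) and $\log p\ge2\log|q|-q^2/p$.

If $\int e^{\theta\cdot x}d\mu<\infty$, then $p(x+t\theta)e^{t|\theta|^2}$ is integrable in $t$ on almost every such line. The inequality $\log p\le pe^{t|\theta|^2}-t|\theta|^2$ then makes the logarithmic integral over $t>0$ equal $-\infty$, a contradiction.

**Proof of (ii).** Polynomials times $\chi$ belong to $\mathcal L_R$ and span an infinite-dimensional subspace of $L^2(\mu)$. A compact operator is not bounded below on such a subspace. ∎

## Appendix B. Proof of Theorem 4.2

### B.1 Necessity

Let $c_0,c_1$ be the lower and upper constants in Definition 1. Condition (C1) follows from $|\int g\,d\mu|\le\|Tg\|$.

For (C2), let $A\ge4$, $f\in\mathcal L_R$ and $g\in\mathcal H_{AR}$, with $\|f\|=1$ and $\|f-g\|\le1$. Put $e(x)=e^{3iRx_1}$. Then $ef\in\mathcal L_{4R}\cap\mathcal H_R$ and $eg\in\mathcal H_{(A-3)R}$, so $e(f-g)\in\mathcal H_R$. Therefore

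$$c_0(4R)^{-a}\le\|T(ef)\|\le c_1R^{-a}\|f-g\|+2c_1((A-3)R)^{-a}.$$

For a sufficiently large $A$, this gives $\|f-g\|\ge c_04^{-a}/(2c_1)$.

### B.2 Sufficiency

All functions below are real. Project $f\in\mathcal L_R\setminus\{0\}$ onto the orthogonal complement of $\mathcal H_{AR}$. By (C2) and (2), this yields a *dual function* $q$ with spectrum in $B_{AR}$ such that

$$\int q^2/p=1,\qquad\int fq\ge c\|f\|.$$

**Step One: a Bernstein inequality.** We show that $\|\partial f\|\lesssim R\|f\|$ for $f\in\mathcal L_R$ and each first-order partial derivative $\partial$.

Let $q$ be dual to $\partial f$. Put $b=1+\log L$ and $\mathcal W=L^2(e^{-b|s|}ds)$. Define the $\mathcal W$-valued functions $F(x)=f(x+\cdot)$ and $Q(x)=q(x+\cdot)$. Since $p(x+s)\le L^{1+|s|}p(x)$ for all $x,s$,

$$\int\|F\|_{\mathcal W}\|Q\|_{\mathcal W}\,dx\le\Big(\int\|F\|_{\mathcal W}^2\,p\Big)^{1/2}\Big(\int\|Q\|_{\mathcal W}^2/p\Big)^{1/2}\lesssim\|f\|.$$

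Let $\Phi=F\otimes Q$. For each $s,s'$, the function $x\mapsto f(x+s)q(x+s')$ has spectrum in $B_{(A+1)R}$. Hence $\partial\Phi$ is the convolution of $\Phi$ with a scalar kernel of $L^1$ norm $O(R)$. It follows that $\int\|\partial\Phi\|_{\mathcal W\otimes\mathcal W}\,dx\lesssim R\|f\|$.

Because $q$ is real, integration by parts gives

$$|\langle\partial Q,Q\rangle_{\mathcal W}|=\tfrac12\Big|\int q(x+s)^2\,\partial e^{-b|s|}\,ds\Big|\le\tfrac b2\|Q\|_{\mathcal W}^2.$$

Now pair the second factor of $\partial\Phi=\partial F\otimes Q+F\otimes\partial Q$ with $Q/\|Q\|_{\mathcal W}$. This gives

$$\|\partial F\|_{\mathcal W}\|Q\|_{\mathcal W}\le\|\partial\Phi\|_{\mathcal W\otimes\mathcal W}+\tfrac b2\|F\|_{\mathcal W}\|Q\|_{\mathcal W}.$$

Finally, $\int\langle\partial F,Q\rangle_{\mathcal W}\,dx$ is a fixed positive multiple of $\int(\partial f)q\ge c\|\partial f\|$. Integrating the last display proves the claim.

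Translations of length at most one are uniformly bounded on $L^2(\mu)$. Consequently,

$$\|f-\psi_r*f\|\lesssim rR\|f\|\qquad(f\in\mathcal L_R,\ r\le1). \tag{4}$$

**Step Two: a set that captures low frequencies.** By (4), fix $\theta\in(0,1)$ such that $\|f-\psi_{\theta/R}*f\|\le\frac c2\|f\|$ on $\mathcal L_R$. Define

$$w_y(x)=R^d(1+R|x-y|)^{-d-1},\qquad N_y(q)^2=\int q^2w_y/p,$$

$$\Gamma_R(y)=\sup\{|\psi_{\theta/R}*q(y)|:\ N_y(q)\le1,\ q\text{ has spectrum in }B_{AR}\}.$$

Any $q$ with $N_y(q)<\infty$ is tempered, since $p$ is bounded. By Hilbert space duality, $\Gamma_R(y)$ is the distance from $\psi_{\theta/R}(\cdot-y)$ to $\mathcal H_{AR}$ in $L^2(p/w_y)$. It is thus an infimum over a fixed countable family, and so is jointly measurable in $(y,o)$. Comparing with the zero function gives $\Gamma_R\lesssim\sqrt p$.

Let $G_R=\{y:\Gamma_R(y)>\delta\sqrt{p(y)}\}$. If $q$ is dual to $f\in\mathcal L_R$, then $\int N_y(q)^2dy\lesssim1$. Hence

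$$\tfrac c2\|f\|\le\int f\,(\psi_{\theta/R}*q)\le\int|f(y)|\,\Gamma_R(y)N_y(q)\,dy\le C\|\mathbf 1_{G_R}f\|+C\delta\|f\|,$$

with $C$ independent of $\delta$. Fix $\delta$ small enough to absorb the last term. By (4), every sufficiently small fixed $\theta'>0$ then satisfies

$$\|\mathbf 1_{G_R}(\psi_{\theta'/R}*f)\|\gtrsim\|f\|\qquad(f\in\mathcal L_R). \tag{5}$$

**Step Three: high frequencies average out on $G_R$.** Let $y\in G_R$, and let $q$ witness $\Gamma_R(y)>\delta\sqrt{p(y)}$. Put $m=(\psi_{\theta/R}*q)\,\chi(R(\cdot-y))$. Then $m$ has spectrum in $B_{(A+1)R}$, and $|m(y)|>\delta\sqrt{p(y)}$.

Cauchy–Schwarz and $N_y(q)\le1$ give

$$R^d\int_{x+B_{1/R}}|q|\lesssim\sqrt{p(x)}\,(1+R|x-y|)^{(d+1)/2}.$$

The rapid decay of $\chi$ and its derivatives then yields, for each $\alpha$,

$$|\partial^\alpha m(x)|\lesssim R^{|\alpha|}\sqrt{p(x)}\,(1+R|x-y|)^{-(d+1)/2}.$$

In particular, $R^dm^2\lesssim pw_y$. We can also fix $\theta'$, independently of $y$ and $R$, so that (5) holds and $|m|\ge\frac\delta2\sqrt{p(y)}$ on $y+B_{\theta'/R}$. Fix an integer $N>a$. The compactly supported function $u=\psi_{\theta'/R}(\cdot-y)/m$ satisfies

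$$\|\nabla^Nu\|_2\lesssim R^{N+d/2}/\sqrt{p(y)}.$$

Let $g\in\mathcal H_{R'}$ with $R'\ge2(A+1)R$. Then $gm$ has spectrum in $\{|\xi|\ge R'/2\}$. Plancherel's theorem gives

$$p(y)\,|\psi_{\theta'/R}*g(y)|^2=p(y)\Big|\int gm\,u\Big|^2\lesssim(R/R')^{2N}\int g^2p\,w_y.$$

Integrate over $y\in G_R$. For smaller $R'$, use the boundedness of short translations. Together these give

$$\|\mathbf 1_{G_R}(\psi_{\theta'/R}*g)\|\lesssim\min\{1,(R/R')^N\}\|g\|\qquad(g\in\mathcal H_{R'}). \tag{6}$$

**Step Four: the instrument.** For $j\ge0$, put $k_j=\psi_{\theta'2^{-j}}$ and $\pi_j=\varepsilon4^{-ja}p\,\mathbf 1_{G_{2^j}}$. For small $\varepsilon>0$, Assumption 2.1 gives $\bar p:=\sum_j\pi_j*k_j\le p/2$.

Let $Z$ take values $(j,y)\in\mathbb N\times\mathbb R^d$ or a symbol $\dagger$. Give $(X,Z)$ the density $\pi_j(y)k_j(x-y)$ at $(x,(j,y))$, and the density $p(x)-\bar p(x)$ at $(x,\dagger)$. This law is measurable in $o$, and its $X$-marginal is $p$. Moreover,

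$$\|Tf\|^2=S(f)^2+\frac{(\int f(p-\bar p))^2}{\int(p-\bar p)},\qquad S(f)^2=\sum_j\int|k_j*f|^2\pi_j .$$

Cauchy–Schwarz gives $|\int f\bar p|\le S(f)$. Thus $S(f)\le\|Tf\|\lesssim S(f)+|\int fp|$.

For $f\in\mathcal L_R$, apply (5) at the level with $R\le2^j<2R$ to get $\|Tf\|\gtrsim R^{-a}\|f\|$. For $g\in\mathcal H_R$, inequality (6) gives

$$S(g)^2\lesssim\sum_j4^{-ja}\min\{1,(2^j/R)^{2N}\}\|g\|^2\lesssim R^{-2a}\|g\|^2,$$

and (C1) bounds the remaining term. ∎

## Appendix C. Proof of Theorem 4.3

### C.1 Part (i)

For $k\in\mathbb Z^d$, put $J_k=k+[0,1)^d$, $u_k=\mathbf 1_{J_k}/\sqrt{\mu(J_k)}$ and $g_k=T^*Tu_k$. Conditional expectations are positive contractions, so $g_k\ge0$ and $\|g_k\|\le1$. Uniform relevance gives

$$\int_{J_k}g_kp=\sqrt{\mu(J_k)}\,\|Tu_k\|^2\gtrsim\sqrt{p(x)}\qquad(x\in J_k). \tag{7}$$

Let $e_k$ be the projection of $g_k$ onto the closure of $\mathcal H_R$. Since $\|e_k\|^2=\langle Tu_k,Te_k\rangle$, we have $\|e_k\|\le\kappa(R)$. By (2), the function $q_k=(g_k-e_k)p$ has spectrum in $B_R$. Define

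$$h(x)=\sum_k\int_{x+[-1,1]^d}\chi(t-k)\,q_k(t)\,dt.$$

Every $v\in L^2(\mu)$ satisfies $\int_{x+[-1,1]^d}|v|p\lesssim\sqrt{p(x)}\|v\|$. Also, $\sum_k\sup_{x+[-1,1]^d}\chi(\cdot-k)\lesssim1$. The series therefore converges boundedly, $|h|\lesssim\sqrt p$, and $h$ has spectrum in $B_{R+1}$.

The terms $g_kp$ contribute nonnegatively to $h(x)$. By (7), the one with $x\in J_k$ contributes at least $c'\sqrt{p(x)}$. The terms $e_kp$ contribute at most $C'\kappa(R)\sqrt{p(x)}$ in absolute value. Choosing $R$ with $C'\kappa(R)\le c'/2$ proves (B).

### C.2 Part (ii)

Necessity follows from part (i) and Theorem 4.2.

Assume (B) and (C1), and put $A=1+2\tau$. For $f\in\mathcal L_R$ and $g\in\mathcal H_{AR}$, the functions $fh^2$ and $g$ have disjoint spectra. Hence

$$\|f-g\|\asymp\|(f-g)h\|_2\ge\|fh\|_2\asymp\|f\|,$$

which is (C2).

In Step Two of Appendix B, a constant multiple of $h$ is an admissible $q$, so $\Gamma_R\gtrsim\sqrt p$. Taking $\delta$ small gives $G_R=\mathbb R^d$. The instrument constructed there then satisfies $\|T\mathbf 1_J\|^2\ge\varepsilon\|k_0*\mathbf 1_J\|^2\gtrsim\mu(J)$, so it is uniformly relevant.

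For the last assertion, replace $h$ by $\psi*h$. This preserves (B) and ensures that

$$|\partial^\alpha h|\lesssim h\quad\text{for each }\alpha. \tag{8}$$

The derivatives of $p/h$ up to order $\lceil a\rceil$ are now $O(\sqrt p)$, hence bounded in $L^2(\mathbb R^d)$. For $g\in\mathcal H_R$ and $R\ge2\tau$, the spectrum of $gh$ lies in $\{|\xi|\ge R/2\}$. Plancherel's theorem applied to $\int gp=\int(gh)(p/h)$ gives (C1). Cauchy–Schwarz covers $R<2\tau$.

### C.3 Part (iii)

The one-dimensional argument uses only that $p$ is bounded and moderate.

**Step One: (B) implies (K).** The function $\log|h|$ is subharmonic and bounded above on the strip $|\operatorname{Im}z|\le1$. Also, $|h(x+i)|=|h(x-i)|$. The Poisson inequality for the strip gives $\log h\le\zeta*\log|h(\cdot+i)|$, where $\zeta(t)=1/(2\cosh(\pi t/2))$ is a probability density. Since $h$ is moderate, $\zeta*\log h\le\log h+C$. By (3),

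$$\log h\le\tau+P_1*\zeta*\log h\le\tau+C+P_1*\log h.$$

As $\log p=2\log h+O(1)$, this is (K).

**Step Two: a subharmonic extension.** Assume (K), and put $w=\frac14\psi*\log p=\frac14\log p+O(1)$. Then $w$ is bounded above and Poisson integrable, and its first three derivatives are bounded. Consider its half-Laplacian

$$\Lambda w(x)=\frac1\pi\int_0^\infty\frac{2w(x)-w(x+t)-w(x-t)}{t^2}\,dt.$$

This differs from $w-P_1*w$ by at most $\|w''\|_\infty$, so (K) bounds it above. It is Lipschitz because $w'$ and $w'''$ are bounded.

Choose $\tau$ with $\varrho=(\tau-\Lambda w)/\pi\ge1$. The function

$$U(x+iy)=P_{|y|}*w(x)+\tau|y|$$

extends $w$ continuously and is harmonic off the real axis. Its normal derivative jumps by $2\pi\varrho$ across the axis. Thus $\Delta U$ is the measure $2\pi\varrho(t)\,dt$ on $\mathbb R$.

**Step Three: discretization.** Partition $\mathbb R$ into intervals $I_k$ with $\int_{I_k}\varrho=1$, and put $t_k=\int_{I_k}t\varrho(t)dt$. The lengths satisfy $\ell_k\le1$. Although $\varrho$ may be unbounded, it is Lipschitz and at least one, so its values at bounded distances are comparable. In particular, $\varrho\asymp1/\ell_k$ on $I_k$. For $z=x+iy$, set

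$$E_k(z)=\int_{I_k}\log\frac{|z-t_k|}{|z-t|}\,\varrho(t)\,dt.$$

If $|x-t_k|\ge2\ell_k$, expand in $t$ about $t_k$. The linear term integrates to zero, so $|E_k(z)|\lesssim\ell_k^2/(x-t_k)^2$. Otherwise,

$$E_k(z)\le\frac C{\ell_k}\int_{I_k}\log\Big(1+\frac{\ell_k}{|x-t|}\Big)dt\le C'.$$

Intervals with $|t_k-x|\le2$ have mutually comparable lengths, so their total contribution is at most $C\sum_{j\in\mathbb Z}(1+j^2)^{-1}$. The others contribute at most $C\int_{|t|\ge1}t^{-2}dt$. Hence $E=\sum_kE_k$ is bounded above on $\mathbb C$.

Now $\Delta(U+E)=2\pi\sum_k\delta_{t_k}$. Subtracting the log-modulus of a Weierstrass product with these zeros leaves a harmonic function. Thus $U+E=\log|F|$ for an entire function $F$. We have $|F(x+iy)|\lesssim e^{\tau|y|}$, and $|F|^2\lesssim\sqrt p$ on $\mathbb R$. By the Paley–Wiener–Schwartz theorem, $h=\psi*|F|^2$ has spectrum in $[-2\tau,2\tau]$. It satisfies $h\lesssim\sqrt p$.

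For the lower bound, the second derivative of $\psi*\log|\cdot|$ is $O(\langle t\rangle^{-2})$. The same Taylor expansion gives

$$|\psi*E(x)|\lesssim\sum_k\ell_k^2\langle x-t_k\rangle^{-2}\lesssim1.$$

Jensen's inequality yields $h\ge\exp(2\psi*(w+E))\gtrsim\sqrt p$, proving (B).

**Step Four: radial densities.** Restricting $h$ to a line shows that (B) implies (K) on that line. Conversely, let $h_1$ be the one-dimensional function just constructed, symmetrized to be even. Then $h_1(|x|)$ has the entire extension $h_1(\sqrt{z\cdot z})$. Since $|\operatorname{Im}\sqrt{z\cdot z}|\le|\operatorname{Im}z|$, its spectrum lies in $B_{2\tau}$. ∎

## Appendix D. Proofs of the corollaries and Proposition 4.1

**Corollary 4.1.** If the integral diverges, the logarithmic integral of $p$ diverges on every line, and Theorem 4.1 applies. Suppose it converges. Subadditivity gives $|\log p(x)-\log p(x+t)|\le\omega(|t|)$, so (K) holds. The derivative bounds give Assumption 2.1 and $|\partial^\alpha p|\lesssim p$. Apply Theorem 4.3. ∎

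**Proposition 4.1.** Ignore the normalizing constant. The difference $4^kp(2^k+t)-\operatorname{sech}t$ tends to zero uniformly on $|t|\le2^{k-2}$, and is $O(t^2)$ elsewhere. It therefore tends to zero against Schwartz functions.

The proof of Theorem 4.1(i) shows that $\mathcal H_R$ is dense in $L^2(\operatorname{sech})$. Approximate $\chi$ in that space and translate by $2^k$, with $k$ large. For any $\varepsilon>0$, this gives nonzero $f\in\mathcal L_1$ and $g\in\mathcal H_R$ with $\|f-g\|\le\varepsilon\|f\|$. Thus $\sigma(1)\le(1+\varepsilon)\kappa(R)+\varepsilon$. ∎

**Corollary 4.2.** The density of $V$ is the Bessel kernel $p_V\asymp\langle x\rangle^{k-(d+1)/2}e^{-|x|}$. Hence $p=p_V*\nu$ is moderate, and $\|Tf\|^2=\int|p_V*f|^2d\nu$.

Suppose the degree is $a$. For $\phi\in\mathcal L_r$ and large $t$, we have $f_t=e^{itx_1}\phi\in\mathcal L_{t+r}\cap\mathcal H_{t-2r}$. Fourier inversion gives $t^{2k}|p_V*f_t|\to|\phi|$ uniformly, so $t^{2k}\|Tf_t\|\to\|\phi\|_{L^2(\nu)}$. Taking $\phi=\chi$ forces $a=2k$.

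It follows that $\|\phi\|_{L^2(\nu)}\asymp\|\phi\|$, with constants independent of $r$. Such functions $\phi$ are dense in $C_0(\mathbb R^d)$, so $\nu\asymp\mu$. Then $\|T\mathbf 1_J\|^2\gtrsim\nu(J)\gtrsim\mu(J)$, and Theorem 4.3(i) gives (B).

Conversely, take $h$ satisfying (B) and (8). For Schwartz $f$, put $u=h\,(p_V*f)$. Then $\|Tf\|\asymp\|u\|_2$, $\|f\|\asymp\|hf\|_2$, and

$$hf=h(1-\Delta)^k(u/h)=(1-\Delta)^ku+\mathcal Eu.$$

Here $\mathcal E$ is a differential operator of order at most $2k-1$ with bounded coefficients.

If $f\in\mathcal L_R$, then $u\in\mathcal L_{R+\tau}$, so $\|f\|\lesssim R^{2k}\|Tf\|$. If $f\in\mathcal H_R$ with $R$ large, then $u\in\mathcal H_{R-\tau}$ and $\|\mathcal Eu\|_2\le\frac12\|(1-\Delta)^ku\|_2$. Hence $\|f\|\gtrsim R^{2k}\|Tf\|$. For bounded $R$, use $\|T\|\le1$. ∎

## Appendix E. Proof of Theorem 5.1

Unmarked norms are now those of $L^2(P_{XO})$ or $L^2(P_{ZO})$. Put $D^*=\max\{D,2d/\beta\}$ and $r_n=n^{-1/(2+D^*)}$.

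Let $(\phi_{jk})$ be the Meyer basis of $L^2(\mathbb R^d)$. Let $(\varphi_{lm})$ be a sufficiently regular compactly supported orthonormal wavelet basis of $L^2(\mathbb R^{d_o})$. Scaling functions are included at level zero, and wavelet types are suppressed. For a constant $b$, the spectrum of $\phi_{jk}$ lies in $B_{b2^j}$. For $j\ge1$ it also lies in $\{|\xi|\ge2^j\}$.

We use the standard direct and inverse wavelet estimates in each variable (Meyer, 1992):

- For $f\in\mathfrak S$, the coefficients at level $(j,l)$ have $\ell^2$ norm $O(2^{-\max(js_x,ls_o)})$.
- A sum at level $(j,l)$ has Besov norm at most $C2^{\max(js_x,ls_o)}$ times the $\ell^2$ norm of its coefficients.

### E.1 Upper bound

**Step One: blocks.** Let $V_{jli}$ be the span of those $\phi_{jk}\otimes\varphi_{lm}$ for which $2^i\le1+|2^{-j}k|<2^{i+1}$ and the support of $\varphi_{lm}$ meets $\mathcal O$. Its dimension is $O(N_{jli})$, where $N_{jli}=2^{(i+j)d+ld_o}$.

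Write the corresponding component of $f_*$ as $f_{jli}=\sum_kc_k(o)\phi_{jk}(x)$. Cauchy–Schwarz and rapid decay give

$$f_{jli}^2\lesssim2^{jd/2}\sum_kc_k^2|\phi_{jk}|,\qquad\int|\phi_{jk}|\langle x\rangle^{-\beta}dx\lesssim2^{-jd/2-i\beta}.$$

Therefore $\|f_{jli}\|\lesssim b_{jli}:=2^{-\max(js_x,ls_o)-i\beta/2}$.

**Step Two: the estimator.** On the closure of $\mathrm{LF}_{b2^j}$, the operator $T$ is bounded below by $c2^{-ja}$. Let $S_j$ be the pseudo-inverse of this restriction, so that $\|S_j\|\lesssim2^{ja}$. Put $S_{-1}=0$ and $W_j=S_j-S_{j-1}$.

For $g\in V_{jli}$, we have $S_{j'}Tg=g$ whenever $j'\ge j$, and $\|Tg\|\lesssim2^{-ja}\|g\|$. Hence

$$W_{j'}Tg=0\ \ (j'>j),\qquad\sum_{j'}W_{j'}Tg=g,\qquad\sum_{j'}\|W_{j'}Tg\|\lesssim\|g\|. \tag{9}$$

Put $v_{jli}=2^{ja}(N_{jli}/n)^{1/2}$. Retain the finitely many blocks with $v_{jli}\le b_{jli}$, and let $V$ be their span. Let $\Pi_j$ be the orthogonal projection onto $W_jTV$, and set $M=\sum_j\Pi_jW_j$.

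By (9), $MT$ is the identity on $V$ and is uniformly bounded on every block. Only retained blocks of level at least $j$ contribute to the rank of $\Pi_j$. Summing geometric series, we obtain

$$\|MTf_*-f_*\|\lesssim\sum_{\text{discarded}}b_{jli},\qquad n^{-1/2}\|M\|_{\mathrm{HS}}\lesssim\sum_{\text{retained}}v_{jli}.$$

Write the finite-rank operator $M$ as $\sum_m\langle\cdot,u_m\rangle e_m$, with orthonormal $e_m$. Define

$$\hat f=\sum_m\Big(\frac1n\sum_{t=1}^nY_t\,u_m(Z_t,O_t)\Big)e_m.$$

Its mean is $MTf_*$. Since $\mathbb E[Y^2\mid Z,O]\le2$, its variance is at most $2\|M\|_{\mathrm{HS}}^2/n$. Thus

$$\mathcal R_n\lesssim\sum_{j,l,i}\min(b_{jli},v_{jli}).$$

**Step Three: summation.** Put $\lambda=(js_x,ls_o,i\beta/2)$, $t=\max(\lambda_1,\lambda_2)+\lambda_3$ and $t_n=-\log_2r_n$. Let $\rho=|\lambda_1-\lambda_2|+\lambda_3$ if $D>2d/\beta$, and $\rho=\max(\lambda_1,\lambda_2)$ if $D<2d/\beta$. For some $c>0$,

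$$\log_2(nv_{jli}^2)=\frac{d+2a}{s_x}\lambda_1+\frac{d_o}{s_o}\lambda_2+\frac{2d}\beta\lambda_3\le D^*t-c\rho.$$

Hence $b_{jli}=r_n2^{-(t-t_n)}$ and $v_{jli}\le r_n2^{(D^*(t-t_n)-c\rho)/2}$.

Use the second bound when $t\le t_n$. Otherwise use a geometric mean of the two, with small weight on the second. This gives

$$\min(b_{jli},v_{jli})\le r_n2^{-c'(|t-t_n|+\rho)}.$$

Up to a constant, $|t-t_n|+\rho$ dominates the distance from $\lambda$ to $(t_n,t_n,0)$ in the first case, and to $(0,0,t_n)$ in the second. The sum is therefore $O(r_n)$. If $D=2d/\beta$, the same argument with $\rho=|\lambda_1-\lambda_2|$ gives $O(r_n\log n)$.

### E.2 Lower bound

Let $Y=(Tf)(Z,O)+\upsilon$, with $\upsilon$ an independent standard Gaussian. This satisfies (1). The Kullback–Leibler divergence between the samples under $f$ and $f'$ is $\frac n2\|T(f-f')\|^2$.

We use Assouad's lemma (Tsybakov, 2009, Theorem 2.12) in the following form. Suppose a family indexed by $\{0,1\}^N$ has bounded divergence between neighbours, and squared distances at least $\delta^2$ times the Hamming distance. Then $\mathcal R_n^2\gtrsim N\delta^2$.

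**The centre.** Put $r=n^{-1/(2+D)}$, and choose $2^{js_x}\asymp2^{ls_o}\asymp1/r$. Take the $N\asymp2^{jd+ld_o}$ products for which $|2^{-j}k|\le1$ and $\varphi_{lm}$ is supported in $\mathcal O$. Define

$$f_\omega=crN^{-1/2}\sum_{k,m}\omega_{km}\,\phi_{jk}\otimes\varphi_{lm}.$$

The Besov norms are $O(c)$ and the supremum norms are $O(cr)$, so $f_\omega\in\mathfrak S$ for small $c$. The divergence between neighbours is $O(nr^24^{-ja}/N)=O(nr^{2+D})=O(1)$.

The density $p_{XO}$ is bounded below on $B_2\times\mathcal O$, and $\sum_k\int_{|x|>2}\phi_{jk}^2\to0$. So we may take $\delta^2\asymp r^2/N$, which gives $\mathcal R_n\gtrsim n^{-1/(2+D)}$.

**The tail.** Put $K=n^{1/(d+\beta)}$, and fix a nonzero smooth bump $\varphi$ supported in $\mathcal O$. Use the $N\asymp K^d$ lattice points with $K\le|k|\le2K$, and set

$$f_\omega=cN^{-1/2}\sum_k\omega_k\,\psi(x-3k)\varphi(o).$$

The summands have disjoint supports, so $f_\omega\in\mathfrak S$ for small $c$. Each has squared norm of order $K^{-d-\beta}=1/n$. Since $\|T\|\le1$, neighbours have bounded divergence. Thus $\mathcal R_n^2\gtrsim N/n\asymp n^{-\beta/(d+\beta)}$, that is, $\mathcal R_n\gtrsim n^{-1/(2+2d/\beta)}$.

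Taking the larger of the two lower bounds completes the proof. ∎
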